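# Mild Background Shift Is as Hard as Arbitrary Shift: An Equivalence for Statistical Query Detectors on Product-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-set domain adaptation, a learner must find a novel class in unlabeled target data while the distribution of the known classes also shifts. The statistical cost of this background shift grows gradually with its size. We show that its computational cost behaves differently.

We consider separable novel classes, and detectors that use target samples freely but see the source only through statistical queries. We assume that the hypothesis class is product-closed, meaning that it can express "both inputs are novel". For every constant $B>1$, efficient detection under density ratio at most $B$ is then equivalent to efficient detection under arbitrary shift. The latter needs no overlap, and measures false alarms on the source. The equivalence also holds for halfspaces on the Boolean cube.

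If the class can also express "either input is novel", a much weaker guarantee has a similar consequence. Suppose such a detector beats chance by a constant for novel proportions at least $\alpha_0$ and one ratio $B>1/(1-\alpha_0)$. Then arbitrary shift can be handled from samples, in polynomial time at every constant accuracy.

Finally, assuming local pseudorandom generators, we show that no efficient algorithm of any kind accurately detects conjunctions under mild shift.

## 1 Introduction

A deployed classifier may meet a category it was never trained on, while the familiar categories change in frequency or appearance. Chaudhari, Wald and Saria (2025) call this open-set domain adaptation (OSDA) under *background shift*. They assume that the novel class is separable and that the known target data lie within the support of the source. They propose a constrained learning method and analyze it on a Gaussian example. Their work raises a general question: which assumptions on the shift make a provably efficient solution possible?

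The natural assumption is that the shift is small. For sample size this works, since a density ratio of $B$ costs about a factor $B$ in source data (Mansouri and Ben-David, 2025). For running time, the two extremes look very different. Without shift, conjunctions are easy to detect (Denis, 1998). With arbitrary shift, detection amounts to reliable agnostic learning, which for conjunctions is as hard as learning DNF formulas (Kalai, Kanade and Mansour, 2012).

Three questions concern the range in between. *(i)* Does a tight bound on the shift save any computation? *(ii)* Does a large novel class save any? *(iii)* Is there an obstacle for a novel class as simple as a subgroup defined by a list of attributes?

Our contributions are as follows.

- **Bounded shift is equivalent to arbitrary shift.** For detectors with statistical query access to the source, and for product-closed classes or Boolean halfspaces, a guarantee at one constant $B>1$ yields a guarantee with no assumption on the shift (Theorem 1). The reduction is uniform, worst-case and has polynomial overhead.
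- **A large novel class does not help past a fixed line.** With the same access, and closure under both "and" and "or", it suffices to beat chance by a constant at one setting with $B(1-\alpha_0)>1$. A polynomial-time, sample-based detector for arbitrary shift then follows at every constant accuracy (Theorem 2).
- **Hardness without restrictions on the algorithm.** Under a standard assumption on local pseudorandom generators, conjunctions cannot be efficiently detected to error $\varepsilon$, even when the density ratio is $1\pm\varepsilon^{0.99}$ (Theorem 3).

**Paper roadmap.** Section 3 defines the problem and our assumptions. Section 4 states the results, Section 5 presents the reduction, and Section 6 discusses limitations. The remaining proofs are in the appendix.

## 2 Related Work

**OSDA and PU learning.** With one known class, OSDA is positive-unlabeled (PU) learning. Constrained rules were analyzed by Blanchard, Lee and Scott (2010), and under shift by Wald and Saria (2023). Garg, Balakrishnan and Lipton (2022) treat label shift. Mansouri and Ben-David (2025) give sample bounds under a bounded weight ratio. Lee, Mehrotra and Zampetakis (2026) give algorithms for classes with low-degree polynomial approximations. These works do not show that bounded shift is as hard as arbitrary shift.

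**Learning under arbitrary shift.** Reliable learning is due to Kalai, Kanade and Mansour (2012); see also Kanade and Thaler (2014). Kalai and Kanade (2021) show that its two-sided form is equivalent to the PQ learning model of Goldwasser et al. (2020). Klivans et al. (2026) extend the equivalence to testable learning with distribution shift. All of these models allow an adversarial target. Theorem 1 connects the one-sided form to a model in which the shift is promised to be small.

**Massart noise.** Labeling each example by its domain turns bounded shift into one-sided Massart noise. For halfspaces, Diakonikolas, Gouleakis and Tzamos (2019) efficiently reach error close to the noise bound. Diakonikolas and Kane (2022), Nasser and Tiegel (2022) and Diakonikolas et al. (2022) prove lower bounds using constructions specific to halfspaces. The closest general result we know is that of Chen et al. (2020), who connect optimal Massart learning by statistical queries to learning by correlational queries. Our conclusion is instead an algorithm for adversarial one-sided noise.

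**Techniques.** Running a query algorithm against an uninformative oracle goes back to Blum et al. (1994). Turning a distinguisher into a learner follows Vadhan (2017) and Kothari and Livni (2018). Our boosting step is a standard regularity argument (Trevisan, Tulsiani and Vadhan, 2009). The new ingredient is the product construction in Lemma 1. Its purpose resembles the smoothing of dual witnesses by Razborov and Sherstov (2010), but it applies to any hypothesis class and any pair of distributions.

## 3 OSDA under Background Shift: Problem Definition and Assumptions

### 3.1 Problem Definition

Let $\mathcal X_d=\{0,1\}^d$, and let $\mathcal H=(\mathcal H_d)$ be a family of classes of subsets of $\mathcal X_d$. We assume $\emptyset\in\mathcal H_d$, so that "no novel class" is a hypothesis. We merge the known classes into one and study detection of the novel class.

**Definition 1 (OSDA instance).** An instance is a triple $(P,Q,h)$, where $P$ is the source distribution, $Q$ is the target distribution, and $h\in\mathcal H_d$ satisfies $P(h)=0$. The novel proportion is $\alpha=Q(h)<1$. We write
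$$Q=(1-\alpha)Q_0+\alpha Q_1,$$
where $Q_0$ and $Q_1$ are $Q$ conditioned on $h^c$ and on $h$. The shift is *at most $B$* if $Q_0\le BP$. It is *$\delta$-mild* if $(1-\delta)P\le Q_0\le(1+\delta)P$.

A $\delta$-mild shift is a change in the proportions of two latent subtypes. Indeed, put $D_\pm=P\pm(Q_0-P)/\delta$. Then $P$ mixes these distributions equally, and $Q_0$ mixes them with weights $(1\pm\delta)/2$.

**Definition 2 (Detectors).** A detector receives an accuracy $\varepsilon\in(0,1)$ and outputs a set $g$, written as a circuit. Each guarantee below must hold with probability at least $2/3$.

- A *$B$-detector* achieves $Q(g\triangle h)\le\varepsilon$ on every instance with shift at most $B$.
- A *universal detector* achieves, for every pair of distributions $P,Q$,
$$P(g)\le\varepsilon,\qquad Q(h\setminus g)\le\varepsilon\quad\text{for all }h\in\mathcal H_d\text{ with }P(h)=0.\tag{1}$$

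Without overlap, the source cannot certify which target points are known. This is why (1) counts false alarms on the source. If there is overlap, say $Q_0(A)\le\psi(P(A))$ for all $A$ with $\psi$ increasing, then (1) gives target error at most $\varepsilon+\psi(\varepsilon)$. The detector does not need to know $\psi$.

### 3.2 Assumptions on Access and on the Hypothesis Class

**Definition 3 (Source-SQ access).** A *source-SQ* algorithm may draw target samples and process them in any way. It sees the source through statistical queries (Kearns, 1998): it submits a circuit $\phi:\mathcal X_d\to[0,1]$ and receives $P(\phi)$ up to a tolerance $\tau$. Its guarantee must hold for every oracle that respects the tolerance. It has *cost* $T$ if it always halts in time $T$ and $\tau=1/T$. It is *efficient* if $T=\mathrm{poly}(d,1/\varepsilon)$.

This covers constrained learning and domain discrimination by gradient methods, provided that per-example gradients are polynomially bounded and the guarantee survives inverse-polynomial errors in source averages.

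**Definition 4 (Closure).** The family $\mathcal H$ is *product-closed* if there are polynomial-time maps
$$\iota:\mathcal X_d^2\cup\{\bot\}\to\mathcal X_{\mathrm{poly}(d)}$$
such that, for every $h\in\mathcal H_d$, the set $h\times h$ is the preimage of a member of $\mathcal H$. Here $\bot$ is a blank input. The family is *$\vee$-closed* if the same holds, without the blank, for the sets $\{(x,x'):x\in h\text{ or }x'\in h\}$.

**Conjunctions have both properties.** For products, concatenate the two inputs and add a bit that is zero only on $\bot$. For $\vee$, use a variable for each pair of literals and the identity
$$h(x)\vee h(x')=\bigwedge_{\ell,\ell'\text{ literals of }h}\big(\ell(x)\vee\ell'(x')\big).$$
Disjunctions are handled dually.

**Hyperplanes have both properties.** Let $h=\{a(x)=0\}$ with $a$ affine, and let $b$ be the extra bit. The two required sets are
$$\{a(x)^2+a(x')^2+1-b=0\}\quad\text{and}\quad\{a(x)a(x')=0\}.$$
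Both are hyperplanes in the monomials of degree at most two.

## 4 Mild Shift versus Arbitrary Shift

### 4.1 Does a Bound on the Shift Save Computation?

**Theorem 1.** *Let $\mathcal H$ be product-closed, or the family of halfspaces on $\{0,1\}^d$. For every constant $B>1$, the following are equivalent:*

1. *$\mathcal H$ has an efficient source-SQ $B$-detector.*
2. *$\mathcal H$ has an efficient source-SQ universal detector.*

A universal detector is a strong object. At accuracy $\varepsilon/s$ it detects a union of $s$ novel classes. Taking $P$ and $Q$ to be the negative and positive examples of a supervised problem, it learns $\mathcal H$ with few false positives in the sense of Kalai, Kanade and Mansour (2012). It also PAC learns unions of polynomially many members of $\mathcal H$. By Theorem 1, all of this follows from a source-SQ guarantee at $B=1.01$.

The shift may even vanish with the accuracy.

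**Corollary 1.** *Let $\mathcal H$ be as in Theorem 1. Each of the following implies an efficient universal detector for $\mathcal H$.*

- *(a) For some constant $\kappa\in(0,1)$, an efficient algorithm with query access to both $P$ and $Q$ achieves error $\varepsilon$ whenever the shift is $\varepsilon^{1-\kappa}$-mild.*
- *(b) For some constant noise bound in $(0,1/2)$, an efficient statistical query algorithm learns $\mathcal H$ under Massart noise, on every marginal, to error $\mathrm{OPT}+\varepsilon$.*

The reduction also gives unconditional lower bounds. For any class $\mathcal H_d$, let $\mathcal H^{r,L}$ be the class on $\mathcal X_d^{rL}\cup\{\bot\}$ that consists of the sets
$$h^{r,L}=\{(x_{ij}):\text{for every }i\le L\text{ there is }j\le r\text{ with }x_{ij}\in h\},\qquad h\in\mathcal H_d.$$

**Corollary 2.** *Let $\chi_1,\dots,\chi_J$ be $\pm1$-valued functions that have mean zero and are pairwise orthogonal under a distribution $M$. Suppose each set $\{\chi_i=1\}$ contains a member of $\mathcal H_d$ of $M$-mass at least $\theta>0$. If $B(1-1/L)^2\ge1$, then every source-SQ $B$-detector for $\mathcal H^{1,L}$ has cost at least $(J/64)^{1/4}$ at accuracy $\theta^L/(3L)$.*

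For conjunctions, take $M$ uniform and use the parities on $k$ variables. Then $J=\binom dk$ and $\theta=2^{-k}$.

### 4.2 Does a Large Novel Class Save Computation?

The proof of Theorem 1 uses rare novel classes and accurate detectors. The next result needs neither.

**Theorem 2.** *Let $\mathcal H$ be product-closed and $\vee$-closed. Fix $\alpha_0,\xi\in(0,1)$ and $B$ with*
$$B(1-\alpha_0)>1.$$
*Suppose a source-SQ algorithm of cost $\mathrm{poly}(d)$ has the following guarantee. On every instance with $\alpha\ge\alpha_0$ and shift at most $B$, with probability at least $2/3$, it outputs $g$ with*
$$Q_1(g)-Q_0(g)\ge\xi.$$
*Then, for every constant $\varepsilon>0$, $\mathcal H$ has a polynomial-time universal detector of accuracy $\varepsilon$ that uses samples from $P$ and $Q$.*

The hypothesis asks only for balanced accuracy $(1+\xi)/2$. In the conclusion, the degree of the polynomial depends on $\varepsilon$.

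**Why this line?** Below it, halfspaces are already covered by known results. Let $u<1$ be an upper bound on $B(1-\alpha)$. Draw a target example labeled 1 with a small probability $\lambda$, and otherwise a source example labeled 0. This gives Massart noise of rate at most $\lambda u/(1-\lambda)$. At accuracy $\lambda^2$, the algorithm of Diakonikolas, Gouleakis and Tzamos (2019) returns $g$ with
$$P(g)=O(\lambda),\qquad Q(g\cap h)\ge1-u-O(\lambda).$$
It therefore beats chance by a constant whenever $B(1-\alpha_0)<1$. Theorem 2 shows what it would take to cross this line with statistical queries, for every class with the two closure properties.

### 4.3 Algorithms with Unrestricted Access

We use the following assumption on the generator of Goldreich (2000), in the form given by Daniely and Vardi (2021).

**Assumption 1 (Local pseudorandom generators).** For every $s>1$ there are $k$ and a predicate $\mathsf R:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed $w\in\{0,1\}^n$ and $n^s$ independent uniform ordered $k$-tuples $S_i$ of distinct indices. No polynomial-time algorithm distinguishes, with advantage above $1/3$, the pairs $(S_i,\mathsf R(w_{S_i}))$ from the same tuples paired with independent uniform bits.

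**Theorem 3.** *Under Assumption 1, for all constants $\kappa\in(0,1)$ and $C$, and every function $t$, no algorithm running in time $t(\varepsilon)d^C$ detects conjunctions to error $\varepsilon$ under all $\varepsilon^{1-\kappa}$-mild shifts. This holds with sample access to both $P$ and $Q$.*

In the hard instances, the known data consist of a constant number of disjoint subtypes, each of them a conjunction. Only their proportions change. Changing the proportions of latent subtypes is also how Chaudhari et al. (2025) generate shift in their image experiments.

## 5 From a Bounded-Shift Detector to a Universal One

### 5.1 Creating Overlap with a Product

Suppose a source $D$ misses parts of the known region of a target $M$. We cannot fill those parts in, because we cannot tell them from the novel class $h$. On a product space, however, there is a source that fills them in and differs from the target only through terms containing $D-M$.

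**Lemma 1.** *Let $D,M$ be distributions on a finite set, let $D(h)=0$, and let $\nu$ be the unnormalized restriction of $M$ to $h$. For $L\ge2$, put $U=M^{\otimes L}$ and*
$$P^*=U+\frac1L\sum_{i=1}^L\nu^{\otimes(i-1)}\otimes(D-M)\otimes\nu^{\otimes(L-i)}.\tag{2}$$
*Then $P^*$ is a probability distribution. It vanishes on $h^L$, and $P^*\ge(1-1/L)U$ outside $h^L$.*

*Proof.* Each summand has total mass zero, so $P^*$ has total mass one. Now fix a point $x$.

- If all coordinates lie in $h$, every summand equals $-U(x)$. Hence $P^*(x)=0$.
- If only coordinate $i$ lies outside $h$, only summand $i$ can be nonzero, and it is at least $-U(x)$. Hence $P^*(x)\ge(1-1/L)U(x)$.
- If two or more coordinates lie outside $h$, all summands vanish. Hence $P^*(x)=U(x)$. ∎

The reduction never samples from $P^*$, which depends on the unknown $h$. It runs the detector on product data and answers each source query as if the source equaled the target. Since the detector must find the novel class, some answer has to be wrong for $P^*$. By (2), fixing all but one argument of that query gives a feature that distinguishes $D$ from $M$.

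### 5.2 A Domain Discriminator Built from These Features

A *$(\theta,\rho)$-generator* is a randomized algorithm that draws samples from $D$ and $M$ and outputs a circuit $f:\mathcal X_d\to[0,1]$. It must satisfy
$$\mathbb E\,|M(f)-D(f)|\ge\rho$$
whenever some $h\in\mathcal H_d$ has $D(h)=0$ and $M(h)\ge\theta$. It is *target-only* if it draws no samples from $D$.

Algorithm 1 uses a generator to train a score $F$ that separates the two domains. It then flags the points where the score is nearly saturated.

> **Algorithm 1: Universal detector**
>
> **Require:** accuracy $\varepsilon$, and a $(\theta,\rho)$-generator with $\theta=\varepsilon^2/4$ and $\rho\le1$.
>
> 1. Set $\eta=\theta\rho/20$ and $F=0$.
> 2. Set $v=\min\{1,\max\{0,F\}\}$, $u=1-v$ and $g=\{u\le\varepsilon/4\}$.
> 3. Draw $O(\rho^{-1}\log(1/\eta))$ features from the generator, run on $D\propto vP$ and $M\propto uQ$. Obtain its samples by rejection, and skip this step if a polynomial time limit is exceeded.
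> 4. For these features, and for the functions $1$ and $\mathbf 1_g$, estimate $\Delta(f)=Q(uf)-P(vf)$ to within $\eta$.
> 5. If some estimate has $|\hat\Delta(f)|\ge3\eta$, add $\eta\,\mathrm{sign}(\hat\Delta(f))\,f$ to $F$ and return to step 2. Otherwise output $g$.

## 6 Future Work

Theorems 1 and 2 do not cover detectors that use individual source examples in arbitrary ways. The obstacle is that the source in (2) cannot be sampled without knowing $h$. Theorem 3 removes this restriction only for conjunctions and only under Assumption 1. We do not know whether the equivalence holds for all algorithms, or whether closure is necessary.

Our results concern worst-case shifts. They suggest that efficient methods should exploit the structure of the shift, since a constant bound on its size is not enough. Identifying structure that is both sufficient and realistic remains open.

## A Appendix

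### A.1 Notations

| Notation | Meaning |
|---|---|
| $\mu(f)$ | Integral of $f$ against a possibly signed measure $\mu$ |
| $\mu\le\mu'$ | Pointwise inequality between measures |
| $P,Q$ | Source and target of the problem to be solved |
| $D,M$ | Source and target given to a generator |
| $\tilde P,\tilde Q$ | Source and target constructed on a product space |
| $T,\tau$ | Cost (taken to be at least $d$) and tolerance $\tau=1/T$ |

### A.2 From Generators to Universal Detectors

**Proposition 1.** *Given an $(\varepsilon^2/4,\rho)$-generator running in time $T$, Algorithm 1 is a universal detector of accuracy $\varepsilon$ and cost $\mathrm{poly}(T,1/\rho,1/\varepsilon)$. If the generator is target-only, the detector is source-SQ.*

*Proof.* Suppose first that all estimates in step 4 are accurate.

**Number of rounds.** Let $\ell(z)=\int_0^z\min\{1,\max\{0,y\}\}\,dy$, and define
$$\Psi(F)=P\big(\ell(F)\big)+Q\big(\ell(F)-F+\tfrac12\big).$$
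Both integrands are nonnegative, and $\Psi(0)=1/2$. Since $\ell'$ is 1-Lipschitz, for $0\le f\le1$ we have
$$\Psi(F+sf)\le\Psi(F)-s\Delta(f)+s^2.$$
Each update has $|\Delta(f)|\ge2\eta$ and the correct sign, so it lowers $\Psi$ by at least $\eta^2$. Hence there are at most $1+1/(2\eta^2)$ rounds. When the algorithm stops, every tested function has $|\Delta(f)|\le4\eta$.

**False alarms.** At termination,
$$(1-\varepsilon/4)P(g)\le P(v\mathbf 1_g)\le Q(u\mathbf 1_g)+4\eta\le\varepsilon/4+4\eta\le\varepsilon/2.$$
Thus $P(g)\le\varepsilon$.

**Missed novelties.** Call a round *unfinished* if some $h\in\mathcal H_d$ with $P(h)=0$ has $Q(u\mathbf 1_h)\ge\theta$. This is determined before the round's features are drawn. We show that the algorithm is unlikely to stop in such a round.

If $|\Delta(1)|>4\eta$, it does not stop. Otherwise $Q(u)\ge\theta$ and $P(v)\ge\theta-4\eta\ge\theta/2$. So $D$ and $M$ are defined, and rejection sampling accepts with probability at least $\theta/2$.

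Moreover, $D(h)=0$ and $M(h)\ge\theta$. Each generated feature therefore satisfies $|M(f)-D(f)|\ge\rho/2$ with probability at least $\rho/2$. For such a feature, the identity
$$\Delta(f)=Q(u)\big(M(f)-D(f)\big)+\Delta(1)D(f)$$
gives $|\Delta(f)|\ge\theta\rho/2-4\eta=6\eta$. The algorithm then does not stop.

If the final round is not unfinished, every $h\in\mathcal H_d$ with $P(h)=0$ satisfies
$$Q(h\setminus g)\le(4/\varepsilon)\,Q(u\mathbf 1_h)<\varepsilon.$$

**Failure probability and access.** Use fresh samples in every round. Choose the constant in step 3, the time limit and the sample sizes so that each round fails with probability at most $\eta^2/3$. Hoeffding's inequality shows that polynomial sizes suffice. Stop the algorithm if it exceeds the bound on rounds. A union bound gives total failure probability at most $1/3$.

With a target-only generator, the source is used only to estimate $P(vf)$, which is a statistical query. ∎

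### A.3 From Bounded-Shift Detectors to Generators

Let $\phi:\mathcal X_d^N\to[0,1]$, and let $W$ be a distribution. A *random $W$-slice* of $\phi$ is obtained by choosing a uniform position and fixing the other $N-1$ arguments to independent draws from $W$. For such a slice $f$, write
$$\mathrm{gap}_W(\phi)=\mathbb E\,|M(f)-D(f)|.$$

**Lemma 2.** *Let $\sigma=\sum_{i=1}^N\sigma_i$. Suppose $\sigma_i$ is the product of $M-D$ in position $i$ with a measure $\mu_i$ on the other positions, where $0\le\mu_i\le K\,W^{\otimes(N-1)}$. Then*
$$|\sigma(\phi)|\le NK\,\mathrm{gap}_W(\phi).$$

*Proof.* Let $\phi_{i,y}$ be the slice with position $i$ free and the other positions fixed to $y$. Then
$$|\sigma_i(\phi)|\le\int|M(\phi_{i,y})-D(\phi_{i,y})|\,d\mu_i(y).$$
Bound $\mu_i$ by $KW^{\otimes(N-1)}$ and sum over $i$. ∎

**The simulated run.** Let $\mathcal A$ be a source-SQ algorithm of cost $T$, and let $\tilde Q$ be a distribution we can sample. Give $\mathcal A$ target samples from $\tilde Q$. Answer each source query $\phi$ with an estimate of $\tilde Q(\phi)$ from fresh samples. With $\mathrm{poly}(T)$ samples, all estimates are within $\tau/2$, except with probability $1/12$.

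Now let $(\tilde P,\tilde Q,\tilde h)$ be any instance covered by the guarantee of $\mathcal A$. In the simulated run,
$$\Pr\big[\text{all answers are within }\tau\text{ of }\tilde P(\phi),\text{ and the output violates the guarantee}\big]\le\tfrac13.\tag{3}$$
To see this, consider the oracle that returns the simulated answer when it is within tolerance for $\tilde P$, and the exact value otherwise. This oracle is legal. On the event in (3), it produces the same run as the simulation.

**Proposition 2.** *Let $B(1-1/L)^2\ge1$. Suppose $\mathcal H^{1,L}$ has a source-SQ $B$-detector of cost $T$ at accuracy $\varepsilon_0=\theta^L/(3L)$. Then $\mathcal H_d$ has a target-only $(\theta,1/(8T^2))$-generator running in time $\mathrm{poly}(T,L)$.*

*Proof.* Put $\lambda=1/L$, $U=M^{\otimes L}$ and
$$\tilde Q=\lambda U+(1-\lambda)\delta_\bot.$$
The generator performs the simulated run on $\tilde Q$. It picks $j\le T$ uniformly and outputs a random $M$-slice of the $j$-th query, or zero if there is no such query. It uses only samples from $M$.

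Suppose $D(h)=0$ and $M(h)\ge\theta$. Take $P^*$ from Lemma 1, and set
$$\tilde P=\lambda P^*+(1-\lambda)\delta_\bot.$$
Then $\tilde P(h^L)=0$, and the novel proportion lies in $[\lambda\theta^L,\lambda]$. Outside $h^L$ we have $\tilde Q\le\tilde P/(1-1/L)$. Therefore
$$\tilde Q_0\le\frac{\tilde P}{(1-1/L)^2}\le B\tilde P.$$

So the detector's guarantee covers both $(\tilde P,\tilde Q,h^L)$ and the instance $(\tilde Q,\tilde Q,\emptyset)$ without novelty. No output is correct for both, because that would imply $\tilde Q(h^L)\le2\varepsilon_0<\lambda\theta^L$.

Apply (3) to both instances. With probability at least $1-\frac1{12}-\frac13-\frac13=\frac14$, all estimates are accurate and neither event in (3) occurs. The output is then correct for the instance without novelty. It is therefore incorrect for $(\tilde P,\tilde Q,h^L)$, so some answer is outside the tolerance for $\tilde P$. The corresponding query satisfies
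$$|\tilde Q(\phi)-\tilde P(\phi)|>\tau/2.$$

By (2), Lemma 2 applies to $\tilde Q-\tilde P$ with $W=M$, $N=L$ and $K=1/L^2$. Hence $\mathrm{gap}_M(\phi)\ge\tau/2$. The generator selects this query with probability $1/T$, so
$$\mathbb E\,|M(f)-D(f)|\ge\frac14\cdot\frac1T\cdot\frac\tau2=\frac1{8T^2}.\qquad∎$$

**Proposition 3.** *Fix $\alpha_0,\xi,B$ as in Theorem 2, and fix $\theta>0$. There are powers of two $r,L$, depending only on these constants, with the following property. Suppose a source-SQ algorithm of cost $T$ has the guarantee of Theorem 2 for $\mathcal H^{r,L}$. Then $\mathcal H_d$ has a $(\theta,\Omega(T^{-2}))$-generator running in time $\mathrm{poly}(T)$.*

*Proof.* **Parameters.** Choose $\lambda\in(\alpha_0,1)$ with $B(1-\lambda)>1$. Choose $L$ with $B(1-\lambda)(1-1/L)\ge1$. Put
$$\beta=\min\{1-\alpha_0/\lambda,\ \xi(1-\lambda)/4\},$$
and choose $r$ with $Le^{-\theta r}\le\beta$. Let $N=rL$, and define
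$$U=M^{\otimes N},\qquad V=D^{\otimes N},\qquad W=\tfrac12(M+D),\qquad\tilde Q=\lambda U+(1-\lambda)V.$$

**The generator.** Perform the simulated run on $\tilde Q$. Choose uniformly among its $T$ queries, padded with zero functions, and the indicator of its output. Return a random $W$-slice of the chosen function.

**A valid instance.** Suppose $D(h)=0$ and $M(h)\ge\theta$. Apply Lemma 1 to $D^{\otimes r}$, $M^{\otimes r}$ and the set of $r$-tuples that meet $h$. This gives $P^*$ that vanishes on $\tilde h=h^{r,L}$ and is at least $(1-1/L)U$ elsewhere. Put
$$\tilde P=\lambda P^*+(1-\lambda)V.$$
Since $V(\tilde h)=0$, we have $\tilde P(\tilde h)=0$.

A union bound gives $U(\tilde h)\ge1-\beta$. The novel proportion $\lambda U(\tilde h)$ thus lies in $[\alpha_0,\lambda]$. Also,
$$\tilde Q_0\le\frac{\tilde P}{(1-1/L)(1-\lambda)}\le B\tilde P.$$
So the guarantee covers $(\tilde P,\tilde Q,\tilde h)$.

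**A distinguishing function.** In total variation, $\tilde Q_1$ is within $\beta$ of $U$, and $\tilde Q_0$ is within $\beta/(1-\lambda)$ of $V$. Any output that meets the guarantee therefore has $U(g)-V(g)\ge\xi/2$. By (3), with probability at least $1-\frac1{12}-\frac13>\frac12$, one of two things happens:

- some query has $|\tilde Q(\phi)-\tilde P(\phi)|>\tau/2$; or
- the output has $U(g)-V(g)\ge\xi/2$.

For every $m$, we have the telescoping identity
$$M^{\otimes m}-D^{\otimes m}=\sum_{j=1}^mM^{\otimes(j-1)}\otimes(M-D)\otimes D^{\otimes(m-j)}.$$
Use it with $m=N$ for $U-V$. Use it with $m=r$, inside each summand of (2), for $\tilde Q-\tilde P$. Since $M,D\le2W$ and $\nu\le M^{\otimes r}$, both signed measures satisfy Lemma 2 with $K=2^{N-1}$. It follows that
$$\mathbb E\,|M(f)-D(f)|\ge\frac12\cdot\frac1{T+1}\cdot\frac{\min\{\tau,\xi\}}{N2^N}=\Omega(T^{-2}).\qquad∎$$

### A.4 Proofs of Theorems 1 and 2

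Pushing an instance forward through a map from Definition 4 preserves the novel proportion and the bound on the shift. Queries and outputs can be pulled back through the map.

For constant powers of two $r$ and $L\ge2$, apply $\vee$-closure $\log_2r$ times and then product closure $\log_2L$ times. This transfers any detector for $\mathcal H$ to $\mathcal H^{r,L}$ with polynomial overhead. When $r=1$, only product closure is used.

**Proof of Theorem 1.** A universal detector of accuracy $\varepsilon/(B+1)$ is a $B$-detector, because
$$Q(g\triangle h)\le BP(g)+Q(h\setminus g).$$

For the converse, first let $\mathcal H$ be product-closed. Choose a power of two $L$ with $B(1-1/L)^2\ge1$, and let $\theta=\varepsilon^2/4$. The accuracy $\theta^L/(3L)$ is polynomial in $\varepsilon$. Propositions 2 and 1 now give an efficient source-SQ universal detector.

Next let $\mathcal H$ be the halfspaces. A hyperplane $\{a=0\}$ equals $\{-a^2\ge0\}$, which is a halfspace in the monomials of degree at most two. So hyperplanes have an efficient source-SQ $B$-detector, and hence an efficient source-SQ universal detector.

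It remains to write each halfspace as a union of polynomially many hyperplanes. This fact is due to Hansen and Podolskii (2010), and we recall a proof. Every Boolean halfspace has the form $\{w_0+\sum_iw_ix_i\ge0\}$ with integers $|w_i|<2^m$ and $m=O(d\log d)$ (Muroga, 1971). For $0\le j\le m$, let
$$s_j(x)=\lfloor w_0/2^j\rfloor+\sum_i\lfloor w_i/2^j\rfloor x_i.$$
Then $0\le s_j-2s_{j+1}\le d+1$ and $s_m\le0$. If some $s_j(x)\ge0$, then $s_0(x)\ge0$. Conversely, if $s_0(x)\ge0$, the largest $j$ with $s_j(x)\ge0$ has $s_j(x)\le d$.

The halfspace is therefore the union of the hyperplanes $\{s_j=c\}$, for $0\le j\le m$ and $0\le c\le d$. If the halfspace has source mass zero, so does each of these. Running the universal detector for hyperplanes at accuracy $\varepsilon/((m+1)(d+1))$ gives (1). ∎

**Proof of Theorem 2.** Take $\theta=\varepsilon^2/4$ and the constants $r,L$ from Proposition 3. Transfer the assumed algorithm to $\mathcal H^{r,L}$, and apply Propositions 3 and 1. ∎

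### A.5 Proofs of the Corollaries

**Lemma 3.** *Let $(P,Q,h)$ have shift at most $B\ge1$, and let $0<\lambda\le(\varepsilon/4B)^{1/\kappa}$. Put $Q'=(1-\lambda)P+\lambda Q$. Then $(P,Q',h)$ has $(\lambda\varepsilon)^{1-\kappa}$-mild shift, and error $\lambda\varepsilon$ under $Q'$ implies error at most $\varepsilon$ under $Q$.*

*Proof.* We have
$$Q_0'=\frac{(1-\lambda)P+\lambda(1-\alpha)Q_0}{1-\lambda\alpha}.$$
This lies between $(1-\lambda)P$ and $(1+2\lambda B)P$. The choice of $\lambda$ gives $2\lambda B\le(\lambda\varepsilon)^{1-\kappa}$. The error bound follows from $Q\le Q'/\lambda$. ∎

**Proof of Corollary 1.** In both cases we build an efficient source-SQ 2-detector and apply Theorem 1.

For (a), use Lemma 3 with $B=2$ and $\lambda$ within a factor two of its upper bound. A query to $Q'$ can be answered with one source query and a target average.

For (b), let $\zeta$ be the noise bound, and fix $\lambda>0$ with $2\lambda/(1-\lambda)\le\zeta$. Mix target examples labeled 1 and source examples labeled 0, with weights $\lambda$ and $1-\lambda$. The labels are exact on $h$ and have noise rate at most $\zeta$ elsewhere. Queries to this mixture can be answered as in (a). Excess error $\varepsilon'$ implies $Q(g\triangle h)\le\varepsilon'/(\lambda(1-2\zeta))$. ∎

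**Proof of Corollary 2.** Run the generator of Proposition 2 on $M$. The law of its output $f$ does not depend on $D$. Taking $D=(1-\chi_i)M$ gives $\mathbb E|M(f\chi_i)|\ge1/(8T^2)$ for every $i$. Bessel's inequality gives $\sum_iM(f\chi_i)^2\le1$. By Jensen's inequality, $J/(64T^4)\le1$. ∎

### A.6 Proof of Theorem 3

Fix a nonconstant predicate $\mathsf R$ on $k$ bits, and a string $z^*\in\{0,1\}^{4k}$ with exactly $2k$ ones. For an injection $\pi:[k]\to[4k]$, write $z_\pi=(z_{\pi(1)},\dots,z_{\pi(k)})$. Define
$$Z=\{z:\mathsf R(z_\pi)=\mathsf R(z^*_\pi)\text{ for every injection }\pi\}.$$

**Lemma 4.** *The set $Z$ consists of $z^*$ and possibly its complement.*

*Proof.* Let $z\in Z$. For $b\in\{0,1\}$, let $\sigma(b)$ be a value that $z$ takes on at least $k$ of the positions where $z^*=b$. Injections into these positions show that $\mathsf R(y)=\mathsf R(\sigma(y))$ for all $y$, with $\sigma$ applied coordinatewise. Since $\mathsf R$ is nonconstant, $\sigma(0)\ne\sigma(1)$. In particular, $z$ takes each value at least $k$ times.

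Suppose two positions $j,j'$ have $z^*_j=z^*_{j'}$ but $z_j\ne z_{j'}$. Choose an input $y$ and a coordinate $c$ such that flipping $y_c$ changes $\mathsf R(y)$. Map the other $k-1$ coordinates injectively to positions outside $\{j,j'\}$ at which $z$ matches $y$. Enough such positions exist, because each value remains at least $k-1$ times.

Sending $c$ to $j$ or to $j'$ gives two injections. They select the same string from $z^*$, but strings with different predicate values from $z$. This contradicts $z\in Z$. Hence $z=\sigma(z^*)$. ∎

**Proof of Theorem 3.** Suppose the algorithm exists, and take $C\ge1$. By Lemma 3, for every constant $B$ and every constant accuracy, there is a sample-based $B$-detector for conjunctions that runs in polynomial time and uses $O(d^C)$ samples.

Take $k$ and $\mathsf R$ from Assumption 1 with $s=2C+1$. The predicate must be nonconstant. We build a distinguisher.

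**The novel class.** Let $U$ be uniform on ordered $4k$-tuples $I$ of distinct indices in $[n]$. Encode $I$ by the $d=O(n^2)$ bits
$$e_{j,a,b}=\mathbf 1[I_1=a,\ I_j=b],\qquad 2\le j\le4k,\quad a,b\in[n].$$
For a seed $w$, let $h=\{I:w_I\in Z\}$. By Lemma 4, $h$ is the conjunction of the literals $\neg e_{j,a,b}$ over all triples with
$$(w_a,w_b)\notin\{(z_1,z_j):z\in Z\}.$$

Put $\beta=3^{-4k}$ and $\gamma=(4k)^{-k}$. With probability $1-o(1)$ over $w$, every pattern $w_I$ has probability at least $\beta$ under $U$. Then both $h$ and $h^c$ have mass at least $\beta$.

**The source.** Given a challenge pair $(S,y)$, choose a uniform injection $\pi$. Place $S$ in the positions $\pi$, and complete it uniformly to a tuple $I$ of distinct indices. Then $I\sim U$, independently of $\pi$. Keep $I$ if $y\ne\mathsf R(z^*_\pi)$, and let $P$ be the law of a kept tuple.

If the challenge bits are uniform, then $P=U$.

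If they are pseudorandom, the probability of keeping $I$ is zero on $h$ and at least $\gamma$ outside $h$. The overall probability of keeping a tuple thus lies in $[\gamma\beta,1]$. Hence $P(h)=0$, and outside $h$,
$$\gamma U\le P\le U/(\gamma\beta).$$
So $(P,U,h)$ has shift at most the constant $B=1/(\gamma\beta)$.

**The test.** Run the $B$-detector at accuracy $\varepsilon=\gamma\beta^2/4$, with kept tuples as the source and fresh draws from $U$ as the target. In the pseudorandom case, with probability at least $2/3-o(1)$, its output satisfies
$$U(g)-P(g)\ge\beta-\varepsilon-\frac{\varepsilon}{\gamma\beta}\ge\frac\beta2.$$
In the uniform case, this difference is zero for every output. Estimate it using $n$ further samples from each distribution, and accept if the estimate exceeds $\beta/4$.

The test needs $O(n^{2C})$ kept tuples. The $n^{2C+1}$ challenge pairs supply them with probability $1-o(1)$. The distinguisher runs in polynomial time and has advantage $2/3-o(1)$, which contradicts Assumption 1. ∎

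The subtypes mentioned in Section 4.3 are the sets $\{I:w_I=z\}$ for $z\notin Z$. Each is a conjunction in the same encoding. The density ratio is constant on each of them, both before and after applying Lemma 3.
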